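# Decoupling heterogeneous time-varying input and communication delays in multi-agent consensus with relative measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies consensus tracking for identical, possibly unstable linear agents that measure only differences to their neighbors in a leader-rooted digraph. Input delays are unknown, heterogeneous and time-varying, and communication delays are bounded and time-stamped. We ask which input delays a causal protocol can tolerate at a prescribed decay rate. First, with exact relative states, the problem is solvable if and only if each follower could solve it alone with a measurement delay equal to the bound on its fastest incoming link. That link need not carry any information about the leader. Second, the same equivalence holds for noisy relative outputs, up to an arbitrarily small change of the input-delay bounds, if the input delays preserve the order of commands. Both results use logarithmic quantizers with incommensurate scales, which let a follower recover its own applied input from a relative measurement. Third, an example shows that the equivalence can fail when noise and reordering occur together, and a time-sharing protocol limits the loss. Finally, for a fixed number of single-input agents that are not asymptotically stable, linear time-invariant protocols have an input-delay margin that is exponentially small in the bottleneck communication delay.

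## 1 Introduction

Vehicle fleets and robot teams must often follow a leader that most of their members never observe. Two kinds of delay enter this consensus tracking problem for multi-agent systems (MASs). An *input delay* (ID) separates the command an agent issues from the input its actuator applies. A *communication delay* (CD) makes its information about its neighbors out of date. A designer would like to treat the two separately.

CDs have been part of consensus theory since Olfati-Saber and Murray (2004). If left uncompensated, they can destroy harmonic agreement however small they are (Barkai & Morărescu, 2026), so they are commonly measured with time stamps. Restricting the agents to relative measurements brings further limitations (Farnam & Sarlette, 2018; Jensen & Bamieh, 2020).

Unknown IDs have mainly been studied for one plant. Middleton and Miller (2007) bounded the margin of linear time-invariant (LTI) controllers for constant delays, and Miller and Davison (2005) showed that time-varying controllers escape such bounds. Sufficient conditions for time-varying delays are given by Karafyllis and Krstic (2013) and Talitckii et al. (2026), among others. For MASs with relative measurements and no CDs, Liu et al. (2020) obtained a graph-independent tolerance to unknown IDs.

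Fewer works treat both delays. Tian and Liu (2008) considered first-order agents and constant delays. Zhou and Lin (2014) allowed large known delays for agents that are at most polynomially unstable. The closest work, and our starting point, is Jiang, Liu and Charalambous (2021). For a leader without exponentially unstable modes, they handle heterogeneous time-varying CDs in an observer and IDs in a local loop. The tolerable ID then follows from a single-agent linear matrix inequality (LMI).

Their local loop uses each follower's absolute state, and without it decoupling looks implausible. Suppose two unstable followers see each other quickly but see the leader only after a long delay β. An error common to both is invisible until it has grown exponentially in β, and unknown IDs keep creating errors proportional to the control effort. One expects the tolerable ID to shrink exponentially with β. We show that this is true of LTI protocols for single-input agents, and false for general protocols. The contributions are as follows.

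- With exact relative states, solvability of the network problem is **equivalent** to solvability of one single-agent problem per follower (Theorem 1). Only each follower's fastest incoming link matters. The spectrum of the agents is unrestricted, and the equivalence ranges over all deterministic causal controllers.
- For noisy relative outputs and order-preserving IDs, the network and single-agent delay margins again coincide (Theorem 2 and Corollary 1).
- For single-input agents that are not asymptotically stable, LTI protocols of any order lose exponentially in the bottleneck CD (Theorem 3).
- With both noise and reordering, a slow link can defeat every protocol although all single-agent problems are solvable (Theorem 4). The margin still has a positive lower bound independent of the slow links (Proposition 1).

Several ingredients are classical. Schenato et al. (2007) showed that knowing the applied input restores separation over lossy links. Logarithmic quantization and its treatment as a sector uncertainty come from Elia and Mitter (2001) and Fu and Xie (2005). Recovering two signals from their sum is the idea of adder-channel codes (Kasami & Lin, 1976), and marking a control input is the idea of dynamic watermarking (Satchidanandan & Kumar, 2017). What is needed here is a code whose decoding is stable at every signal scale, so that it costs no delay margin.

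## 2 Preliminaries and problem formulation

**Notation.** The Euclidean norm and its induced norm are written $\|\cdot\|$. Signals are Borel measurable and locally bounded. For a decay rate $\delta>0$, put
$$|f|_t=\sup_{0\le s\le t}e^{-\delta(t-s)}\|f(s)\|.$$
The letter $c$ denotes constants independent of time, initial states, delay signals, disturbances and noise. They may depend on the network unless stated otherwise.

**Graph theory.** The digraph has a leader $0$ and followers $1,\dots,N$. It has no self-loops, and no link enters the leader. Each link $j\to i$ has a known delay bound $\sigma_{ij}>0$.

**Assumption 1.** Every follower can be reached from the leader.

We use three quantities:

- $\sigma_i=\min_{j\to i}\sigma_{ij}$ is the bound on the *fastest incoming link* of follower $i$. We fix a neighbor $j(i)$ attaining it.
- $T_i$ is the least sum of bounds along a path from the leader to $i$.
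- The *bottleneck* $\beta$ is the least number such that the links with $\sigma_{ij}\le\beta$ satisfy Assumption 1.

Always $\max_i\sigma_i\le\beta$, and the gap can be arbitrarily large.

**System model.** The agents are
$$\dot x_i=Ax_i+Bw_i+v_i,\qquad w_i(t)=u_i(t-\tau_{u_i}(t)),\qquad \dot x_0=Ax_0. \tag{1}$$
Here $x_i\in\mathbb R^n$, the command $u_i\in\mathbb R^p$ vanishes for $t<0$, and $v_i$ is a disturbance. The applied input $w_i$ is not measured. Put $\tilde x_i=x_i-x_0$, $w_0=0$ and $v_0=0$. The link $j\to i$ provides
$$z_{ij}=C(x_i-x_j)+\eta_{ij}. \tag{2}$$
The pair $(A,B)$ is controllable, $(A,C)$ is observable, and $B$ has a left inverse $B^+$. *Exact sensing* means $C=I$ and $\eta_{ij}=0$. *Noisy sensing* means that the $\eta_{ij}$ are arbitrary unknown signals.

**Assumption 2.** The CDs satisfy $0\le\tau_{c_{ij}}(t)\le\sigma_{ij}$. At time $t$, follower $i$ holds the time-stamped record of $z_{ij}$, and of the messages sent by $j$, on $[0,t-\tau_{c_{ij}}(t)]$.

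**Assumption 3.** The unknown ID $\tau_{u_i}$ lies in a known nonempty set $\mathcal D_i$ of functions $[0,\infty)\to[0,h_i]$. This set is closed under $\tau\mapsto\tau(\cdot+s)$ for $s\ge0$.

Put $\bar h=\max_i h_i$. Let $\mathcal D^{\rm all}(h)$ contain all delays bounded by $h$. Let $\mathcal D^{\rm ord}(h)$ contain those that are *order-preserving*, meaning that $t-\tau(t)$ is nondecreasing. It includes the differentiable ones with $\dot\tau\le1$.

A *protocol* is a collection of deterministic causal rules by which the followers compute commands and messages from their records. We require only that the closed loop be well posed.

**Problem 1.** Find a protocol and a constant $c$ such that, for all admissible delays, initial states, disturbances and noises,
$$\|\tilde x_i(t)\|+\|u_i(t)\|\le c\,\Theta(t),\qquad 
\Theta(t)=e^{-\delta t}\max_j\|\tilde x_j(0)\|+\max_j|v_j|_t+\max_{k\to j}|\eta_{jk}|_t. \tag{3}$$

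Thus errors are bounded under bounded perturbations and decay at rate $\delta$ without them. Note that $e^{\delta t}\Theta(t)$ is nondecreasing.

The *single-agent problem* $\mathcal P_\delta(\sigma,\mathcal D)$ concerns
$$\dot\zeta=A\zeta+B\nu(t-\tau(t))+\varpi,\qquad \tau\in\mathcal D, \tag{4}$$
with $\nu=0$ for $t<0$ and measurement $C\zeta+\eta$, under the same sensing model. It asks for a *local controller* that computes $\nu(t)$ from the measurement on $[0,t-\sigma]$ and achieves
$$\|\zeta(t)\|+\|\nu(t)\|\le G\big(e^{-\delta t}\|\zeta(0)\|+|\varpi|_t+|\eta|_t\big) \tag{5}$$
for some $G$. Two facts follow from causality and (5).

- **(F1)** If the measurement vanishes on $[0,t-\sigma]$, then $\nu(t)=0$, because the zero trajectory gives the same record.
- **(F2)** In (5), $\eta$ may be replaced by zero after time $t-\sigma$.

## 3 Applied-input observer

Each follower combines slow information about the leader with fast information about its own actuator.

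For the slow part, let $\pi(i)$ precede $i$ on a path attaining $T_i$. The followers relay the sums $\bar z_i=z_{i,\pi(i)}+\bar z_{\pi(i)}$, where $\bar z_0=0$. Follower $i$ knows $\bar z_i(s)$ by time $s+T_i$. This signal equals $C\tilde x_i(s)$ plus the noises on the path.

For the fast part, fix a rational $q>1$ and put
$$S=\{0\}\cup\{\pm q^k:k\in\mathbb Z\}.$$
For $\theta>0$, let $Q_\theta$ round each entry of a vector toward zero into $\theta S$. Then
$$\|Q_\theta(a)\|\le\|a\|,\qquad \|Q_\theta(a)-a\|\le(q-1)\|a\|. \tag{6}$$

Each component of the graph with edges $\{i,j(i)\}$ has at most one cycle, so this graph is 3-colorable. Give every agent a *signature* $\theta_i\in\{1,\sqrt3,\sqrt5\}$ with $\theta_i\ne\theta_{j(i)}$. Distinct signatures are linearly independent over the field $\mathbb Q(\sqrt2)$.

A delay changes when a command acts but leaves its value unchanged. The applied input therefore still carries the signature. In the rest of this section, $j=j(i)$.

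### 3.1 Observer & controller for exact sensing

**Lemma 1.** There is a globally Lipschitz function $\Psi_i:\mathbb R\to\mathbb R$, depending only on $q,\theta_i,\theta_j$, such that $\Psi_i(\theta_is-\theta_js')=\theta_is$ for all $s,s'\in S$.

*Proof.* See Appendix A. ∎

Applying $\Psi_i$ entrywise, define almost everywhere
$$\hat w_i=\Psi_i\big(B^+(\dot z_{ij}-Az_{ij})\big). \tag{7}$$
For $t\ge T_i$, the observer is
$$\xi_i(t)=e^{AT_i}\bar z_i(t-T_i)+\int_0^{T_i}e^{Ar}B\hat w_i(t-r)\,dr. \tag{8}$$
Follower $i$ knows $\xi_i(t)$ by time $t+\sigma_i$. It starts a local controller at time $T_i$ and supplies $\xi_i$ as the measurement. Let $\nu_i$ be that controller's output, with $\nu_i=0$ before $T_i$. The command is $u_i=Q_{\theta_i}(\nu_i)$.

### 3.2 Observer & controller for noisy sensing

Now $z_{ij}$ cannot be differentiated. Put $b=\bar h+1$ and take a sampling period $\ell$ with $b/\ell$ an integer. With $\nu_i$ the output of a local controller started at time $0$, issue on $[k\ell,(k+1)\ell)$ the constant command
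$$u_i[k]=\begin{cases}Q_{\theta_i}(\nu_i(k\ell)),&\lfloor k\ell/b\rfloor\text{ even},\\ Q_{\sqrt2\,\theta_i}(\nu_i(k\ell)),&\lfloor k\ell/b\rfloor\text{ odd}.\end{cases} \tag{9}$$
Commands are also sent to the out-neighbors.

A *candidate* for $w_i$ is a function equal to $0$ before $a_0$ and to $u_i[k]$ on $[a_k,a_{k+1})$, where $a_0\le a_1\le\cdots$ and $a_k\in[k\ell,k\ell+h_i]$. The leader's only candidate is $0$. If the ID preserves order, the true $w_i$ agrees almost everywhere with the candidate given by $a_k=\inf\{t:t-\tau_{u_i}(t)\ge k\ell\}$.

Put $L=\max\{3b,\,T_i+1+\ell\}$. On a window $J=[t_*,t_*+L]$ with $t_*\ge0$, define
$$(\mathcal H_Jf)(s)=\int_{t_*}^sCe^{A(s-r)}Bf(r)\,dr,\qquad 
\rho_J(y)=\min_{x\in\mathbb R^n}\sup_{s\in J}\|y(s)-Ce^{A(s-t_*)}x\|.$$
The seminorm $\rho_J$ is the distance from the free outputs.

By observability, there are bounded kernels $\Gamma_i,H_i$ such that every solution of $\dot x=Ax+f$ satisfies
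$$x(s)=\int_0^1\Gamma_i(r)Cx(s-T_i-r)\,dr+\int_0^{T_i+1}H_i(r)f(s-r)\,dr. \tag{10}$$
Indeed, put $O(r)=Ce^{-A(T_i+r)}$, take $\Gamma_i(r)=\big(\int_0^1O^{\mathsf T}O\big)^{-1}O(r)^{\mathsf T}$, and use variation of constants.

At time $k\ell$, follower $i$ knows $z_{ij}$ and $u_j$ up to $s_k=k\ell-\sigma_i$. It then extends $\xi_i$ to $(s_{k-1},s_k]$. If $s_k<L$, it sets $\xi_i=0$ there. Otherwise it takes $J=[s_k-L,s_k]$, picks candidates $\hat w_i,\hat w_j$ that minimize $\rho_J\big(z_{ij}-\mathcal H_J(\hat w_i-\hat w_j)\big)$, and sets
$$\xi_i(s)=\int_0^1\Gamma_i(r)\bar z_i(s-T_i-r)\,dr+\int_0^{T_i+1}H_i(r)B\hat w_i(s-r)\,dr. \tag{11}$$
The minimum exists because the objective is continuous in finitely many arrival times, which range over a compact set. The local controller receives $C\xi_i$ as its measurement. Its record then reaches $s_k$, which suffices to compute $\nu_i(k\ell)$.

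**Lemma 2.** For every $\varepsilon>0$ there is $c_\varepsilon$, independent of the window and the commands, with the following property. Let $w_i,w_i'$ be candidates for agent $i$ and $w_j,w_j'$ candidates for agent $j$, all bounded by $U$ on $J$. Put $f=(w_i-w_i')-(w_j-w_j')$. Then
$$\int_J\|w_i-w_i'\|\le\varepsilon U+c_\varepsilon\,\rho_J(\mathcal H_Jf). \tag{12}$$

*Proof.* See Appendix B. ∎

Both protocols use only measurements that are at least $\min_i\sigma_i$ old, so the method of steps determines their closed loops.

## 4 Stability analysis

**Theorem 1.** Under Assumptions 1–3 and exact sensing, Problem 1 is solvable if and only if $\mathcal P_\delta(\sigma_i,\mathcal D_i)$ is solvable for every follower $i$.

*Proof. Necessity.* This part applies to both sensing models. Fix $i$ and a protocol satisfying (3). Set $x_0\equiv0$ and hold all CDs at their bounds. Give every other follower zero initial state, zero disturbance and a fixed admissible ID. Put noise $\eta$ on the links entering $i$, noise $-\eta$ on those leaving $i$, and no noise elsewhere.

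The protocol and the other followers now form a causal system driven by $Cx_i+\eta$. Everything that reaches $i$ by time $t$ was produced by time $t-\sigma_i$. Hence $u_i(t)$ is a function of $Cx_i+\eta$ on $[0,t-\sigma_i]$. This is a local controller, and (3) becomes (5).

*Sufficiency.* Let $G$ be a common constant in (5) for the local controllers. Use the protocol of Section 3.1 with
$$G\|B\|(q-1)e^{\delta\bar h}\le\tfrac12. \tag{13}$$
Write $j=j(i)$. Almost everywhere,
$$B^+(\dot z_{ij}-Az_{ij})=w_i-w_j+B^+(v_i-v_j).$$
The entries of $w_i$ lie in $\theta_iS$, and those of $w_j$ lie in $\theta_jS$. Lemma 1 therefore gives $\|\hat w_i-w_i\|\le c\|v_i-v_j\|$, whatever the sizes of the inputs.

Put $\tilde v_i=v_i+B(w_i-\hat w_i)$. After a change on a null set, $\|\tilde v_i\|\le c(\|v_i\|+\|v_j\|)$. By (1) and (8), for $t\ge T_i$,
$$\tilde x_i(t)-\xi_i(t)=\int_0^{T_i}e^{Ar}\tilde v_i(t-r)\,dr. \tag{14}$$
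Differentiating shows that $\xi_i$ solves (4) from time $T_i$, with input $\nu_i$, delay $\tau_{u_i}$ and disturbance
$$B(u_i-\nu_i)(t-\tau_{u_i}(t))+\varpi_i(t),\qquad 
\varpi_i(t)=v_i(t)-\tilde v_i(t)+e^{AT_i}\tilde v_i(t-T_i).$$
Induction in steps of $\sigma_i$ shows that $\nu_i$ and this disturbance are locally bounded.

Set $\varpi_i=0$ before $T_i$, and let $\Omega_i(t)=e^{-\delta(t-T_i)}\|\xi_i(T_i)\|+|\varpi_i|_t$. By Assumption 3, (5), (6) and (13),
$$\|\xi_i(t)\|+\|\nu_i(t)\|\le\tfrac12|\nu_i|_t+G\Omega_i(t).$$
Multiplied by $e^{\delta t}$, the right side is nondecreasing. Thus $|\nu_i|_t\le2G\Omega_i(t)$, and so
$$\|\xi_i(t)\|+\|\nu_i(t)\|\le2G\Omega_i(t). \tag{15}$$
Since $u_i=0$ before $T_i$, (3) holds on $[0,T_i]$, and $\Omega_i(t)\le c\,\Theta(t)$ afterwards. Equations (14), (15) and (6) give (3). ∎

**Remark 1.** The error also has the optimal order. Suppose the initial errors vanish and all $\|v_j\|\le\Delta$. Since $\|e^{AT}\|\le1+\|A\|\int_0^T\|e^{Ar}\|dr$, equations (14) and (15) give
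$$\|\tilde x_i(t)\|\le c\,\Delta\Big(1+\int_0^{T_i}\|e^{Ar}\|\,dr\Big),$$
where $c$ depends only on $A,B,G,q$.

Conversely, take any solution of Problem 1, hold the CDs at their bounds, and give all followers the same disturbance. Each follower $k$ sees the data of the zero execution until time $T_k$. Hence $\tilde x_i(T_i)$ is the uncontrolled response, one coordinate of which can be made at least $(\Delta/n)\int_0^{T_i}\|e^{Ar}\|dr$.

**Theorem 2.** Let Assumptions 1–3 hold with noisy sensing and $\mathcal D_i=\mathcal D^{\rm ord}(h_i)$.

1. If Problem 1 is solvable, so is every $\mathcal P_\delta(\sigma_i,\mathcal D^{\rm ord}(h_i))$.
2. If for every $i$ there is $h_i'>h_i$ such that $\mathcal P_\delta(\sigma_i,\mathcal D^{\rm ord}(h_i'))$ is solvable, then Problem 1 is solvable.

*Proof.* Part 1 was shown in the proof of Theorem 1. For part 2, use Section 3.2 with $\ell\le\min_i\min\{\sigma_i,\,h_i'-h_i\}$. Choose $q$ by (13), with $\max_i h_i'$ in place of $\bar h$. Define the finite quantity
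$$X(t)=\max_i\max_{0\le k\ell\le t}e^{-\delta(t-k\ell)}\|\nu_i(k\ell)\|.$$

*Observer error.* Let $s\in(s_{k-1},s_k]$ with $s_k\ge L$. The true pair $(w_i,w_j)$ has residual at most $c\,\Theta(s_k)$ in the minimization, so the minimizing pair does too. Their difference $f$ therefore satisfies $\rho_J(\mathcal H_Jf)\le2c\,\Theta(s_k)$. All candidates are bounded on $J$ by $cX(s_k)$. Lemma 2 and a comparison of (10) with (11) give
$$\|\xi_i(s)-\tilde x_i(s)\|\le c\,\varepsilon X(s_k)+c_\varepsilon'\,\Theta(s_k), \tag{16}$$
with $c$ independent of $\varepsilon$.

By (F1), $u_i=0$ on $[0,L]$. So (16) also holds when $0\le s\le s_k<L$, where $\xi_i=0$.

*Local loop.* The error $\tilde x_i$ solves (4) with input $\nu_i$ and delay
$$\tau'(t)=t-\ell\big\lfloor(t-\tau_{u_i}(t))/\ell\big\rfloor,$$
which lies in $\mathcal D^{\rm ord}(h_i')$. Its disturbance is $v_i$ plus a rounding term whose norm $|\cdot|_t$ is at most $X(t)/(2G)$. Its measurement noise is $C(\xi_i-\tilde x_i)$.

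By (F2), only the noise at times $s\le t-\sigma_i$ matters. For such $s$ we have $s\le s_k\le t$, because $\ell\le\sigma_i$. Hence (5) and (16) yield
$$\|\tilde x_i(t)\|+\|\nu_i(t)\|\le\big(\tfrac12+c\,\varepsilon\big)X(t)+c_\varepsilon''\,\Theta(t).$$
The protocol does not depend on $\varepsilon$, so we may take $c\varepsilon\le1/4$. Maximizing the weighted inequality over followers and sampling times gives $X(t)\le4c_\varepsilon''\Theta(t)$. Since $\|u_i(t)\|\le e^{\delta\ell}X(t)$, (3) follows. ∎

**Remark 2.** Any single-agent design satisfying (5) can be inserted. For example, let $K$ satisfy the LMIs of Jiang et al. (2021) with delay bound $\bar\tau\ge\sigma_i+h_i$. Then $\nu(t)=K\zeta(t-\sigma_i)$ is a local controller under exact sensing, for their bound on $\dot\tau$ and any rate below theirs. Theorem 1 transfers this certificate to followers without an absolute sensor.

## 5 Delay size analysis

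Give all followers the class $\mathcal D^{\rm all}(h)$, or give all of them $\mathcal D^{\rm ord}(h)$. The *delay margin* of a problem is the supremum of the $h$ for which it is solvable. A controller can ignore recent data, so the single-agent margin is nonincreasing in $\sigma$. Theorems 1 and 2 give the following result.

**Corollary 1.** Let Assumptions 1–2 hold. If sensing is exact, or if the IDs preserve order, the delay margin of Problem 1 equals the single-agent margin at measurement delay $\max_i\sigma_i$.

For comparison, each follower could track its parent in a spanning tree and treat the parent's input as a disturbance. That cascade certifies the single-agent margin at delay $\beta$. We next show that LTI protocols cannot avoid a dependence on $\beta$.

Call a protocol *LTI* if, with $x_0\equiv0$ and the CDs at their bounds, the map $(x_1,\dots,x_N)\mapsto(u_1,\dots,u_N)$ is linear and time-invariant on continuous trajectories that vanish for $t\le0$. It may be infinite-dimensional and tailored to the graph.

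**Theorem 3.** Let Assumptions 1–2 hold, let $p=1$, and let $\lambda$ be an eigenvalue of $A$ with $\alpha=\operatorname{Re}\lambda\ge0$. Suppose an LTI protocol solves Problem 1 under exact sensing with $\mathcal D_i=\mathcal D^{\rm ord}(h)$, where $h>0$ and $|\lambda|h<2\pi$. Then
$$\max\Big\{\Big|\tanh\frac{\lambda h}4\Big|,\frac{\delta h}4\Big\}^2\big(1-e^{-(\alpha+\delta)h}\big)\le Ne^{-2(\alpha+\delta)\beta}. \tag{17}$$
For fixed $A,\delta,N$, the LTI margin is therefore $O(e^{-2(\alpha+\delta)\beta/3})$ as $\beta\to\infty$.

*Proof.* We use a second-moment argument familiar from fading channels (Elia, 2005).

Let $\mathcal C$ be the set of followers that cannot be reached from the leader through links with bounds below $\beta$. It is nonempty, and every link entering it has bound at least $\beta$. Hold the CDs at their bounds and put $\ell=h/2$. Start all agents at zero, apply $v_i=B$ on $[0,\ell)$ for $i\in\mathcal C$, and apply no other disturbance. Until time $\beta$, the followers in $\mathcal C$ see the data of the zero execution, so their commands vanish.

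Write $u_i[k]=u_i(k\ell)$ and $r_i[k]=(u_i[k]-u_i[k-1])/2$. On $[k\ell,(k+1)\ell)$, apply $u_i[k]$ or $u_i[k-1]$ according to independent fair signs $\epsilon_i[k]$:
$$w_i[k]=\tfrac12(u_i[k]+u_i[k-1])+\epsilon_i[k]r_i[k].$$
Every realization comes from delays in $\mathcal D^{\rm ord}(h)$. By (3), states and commands decay at rate $\delta$, uniformly over realizations.

Let $R[k]$ be the impulse response from an additive input to $r$, in the sampled loop without the random term. It is strictly causal, and
$$r_i[k]=\varrho_i[k]+\sum_j\sum_{m<k}R_{ij}[k-m]\,\epsilon_j[m]r_j[m],\qquad \varrho_i=\sum_{j\in\mathcal C}R_{ij}.$$
The variables $\epsilon_j[m]r_j[m]$ are centered and uncorrelated, since $r[m]$ depends only on earlier signs.

Fix $0<\gamma<\delta$. Put $\|a\|_\gamma^2=\sum_ke^{2\gamma k\ell}a[k]^2$ and $P_i=\mathbb E\|r_i\|_\gamma^2<\infty$. For the index $i$ minimizing $P_i$ over $\mathcal C$, the Cauchy–Schwarz inequality gives
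$$P_i=\|\varrho_i\|_\gamma^2+\sum_j\|R_{ij}\|_\gamma^2P_j\ \ge\ \|\varrho_i\|_\gamma^2\,(1+P_i/N).$$
Hence $\|\varrho_i\|_\gamma^2\le N$.

Let $\mu=\mathbb E u_i$, so that $\varrho_i[k]=(\mu[k]-\mu[k-1])/2$. Put $\omega=e^{-\lambda\ell}$ and $\hat a=\sum_ka[k]\omega^k$. Multiply the mean state equation by a left eigenvector for $\lambda$. The sampled input coefficient is nonzero, by controllability and $|\lambda|\ell<\pi$. Since the mean state tends to zero and $|\omega|\le1$,
$$1+\tfrac12(1+\omega)\hat\mu=0.$$
Thus $|\hat\mu|\ge1$ and $|\hat\varrho_i|=|\tanh(\lambda h/4)|$.

Both $\mu$ and $\varrho_i$ vanish for $k\ell<\beta$. Any such sequence satisfies
$$|\hat a|^2\le\|a\|_\gamma^2\,\frac{e^{-2(\alpha+\gamma)\beta}}{1-e^{-(\alpha+\gamma)h}}.$$
Moreover, $\|\varrho_i\|_\gamma\ge\frac12(e^{\gamma\ell}-1)\|\mu\|_\gamma\ge\frac{\gamma h}4\|\mu\|_\gamma$. Apply the displayed bound to $\varrho_i$ and to $\mu$, and let $\gamma\uparrow\delta$. This gives (17). The last claim follows because a protocol that tolerates $h$ tolerates every smaller bound. ∎

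Corollary 1 leaves out noisy sensing combined with reordering. There the two kinds of delay can interact, whatever the protocol. Let $\mathcal G_\beta$ have two followers joined in both directions by links with bound $10^{-3}$. Each follower also has a link from the leader with bound $\beta\ge10^{-3}$.

**Theorem 4.** Let $A=B=C=1$, with noisy sensing.

1. For all sufficiently small $\delta$, the problem $\mathcal P_\delta(10^{-3},\mathcal D^{\rm all}(1.26))$ is solvable.
2. If $\beta\ge400$, Problem 1 on $\mathcal G_\beta$ with $\mathcal D_1=\mathcal D_2=\mathcal D^{\rm all}(1.25)$ is unsolvable for every $\delta$. In fact, against any protocol, arbitrarily small noise and suitable IDs make a state or a command unbounded, with $v_i\equiv0$.

*Proof.* Part 1 is proved in Appendix C. For part 2, fix a protocol, hold the CDs at their bounds, and take $x_0\equiv0$ and $x_1(0)=x_2(0)=1$. Use slots of length $\ell=5/8$. Put $a=e^\ell$, $u_i[k]=u_i(k\ell)$ and $r_i[k]=u_i[k]-u_i[k-1]$.

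*Averaged inputs.* Throughout slot $k$, a delay of at most $1.25$ can select either $u_i[k-1]$ or $u_i[k]$. Consider an *averaged* trajectory, driven in this slot by the constant $u_i[k-1]+\chi r_i[k]$ with $\chi\in[0,1]$.

Divide the slot into short intervals. In each, switch once between the two commands so that the true and averaged states agree at its end. The intermediate value theorem allows this. With short enough intervals the two states are uniformly as close as desired, and sensor noise can cancel their difference. It therefore suffices to construct an unbounded averaged execution.

In such an execution, $e_i[k]=x_i(k\ell)+u_i[k-1]$ obeys
$$e_i[k+1]=ae_i[k]+g_i[k]r_i[k],$$
where $g_i[k]=1+(a-1)\chi$ can be chosen freely in $[1,a]$. We make $\Pi[k]=|e_1[k]e_2[k]|$ double in every round of $m=600$ slots. Initially $\Pi=1$. Number the slots of the current round from $0$.

*A first choice of gains.* Let $\kappa=0.01$, $g_-=1+\kappa$ and $g_+=a-\kappa$. In each slot choose $g_i\in\{g_-,g_+\}$ to maximize $|e_i[k+1]|$. As usual for an uncertain actuation gain (Ranade & Sahai, 2019), the identity
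$$g_+(ae+g_-r)-g_-(ae+g_+r)=(g_+-g_-)ae$$
gives
$$|e_i[k+1]|\ge a\vartheta|e_i[k]|,\qquad \vartheta=\frac{a-1-2\kappa}{a+1}. \tag{18}$$
If $|r_i[k]|\le\kappa|e_i[k]|$, then also $|e_i[k+1]|\ge a(1-\kappa)|e_i[k]|$. In a slot where this holds for at least one follower, $\Pi$ is multiplied by at least
$$\Lambda=a^2\vartheta(1-\kappa)>1.02.$$
If all slots of the round are of this kind, $\Pi$ at least doubles.

*A hidden modification.* Otherwise, let $k$ be the first slot with $|r_i[k]|>\kappa|e_i[k]|$ for both followers. For any $d$ with $|d|\le\kappa^2\min_i|e_i[k]|$, the gains $g_i[k]+d/r_i[k]$ still lie in $[1,a]$. Use them in slot $k$ and keep all later gains.

This adds the same constant to both averaged inputs in slot $k$, so $x_1-x_2$ does not change. The round lasts $375<\beta$ time units, so the leader links do not reveal the change during it. All commands in the round therefore stay the same. Consequently we can add to both $e_i[m]$ any common number $y$ with
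$$|y|\le Y:=\kappa^2a^{m-k-1}\min_i|e_i[k]|.$$

For real numbers with $|e|\ge|e'|$, let $M=\max_{|y|\le Y}|(e+y)(e'+y)|$. The values at $y=0,\pm Y$ show that $M$ is at least each of $Y|e+e'|$, $Y^2/2$ and $|ee'|$. If $|e'|\le|e|/2$, the first bound gives $M\ge Y|e|/2$. Otherwise the geometric mean of the other two gives the same inequality.

By (18), $\max_i|e_i[m]|\ge(a\vartheta)^{m-k}\max_i|e_i[k]|$ before the modification. Hence some $y$ yields
$$\Pi[m]\ge\frac{\kappa^2}{2a}(a^2\vartheta)^{m-k}\,\Pi[k]\ge\frac{\kappa^2}{2a}\Lambda^m\,\Pi[0]\ge2\,\Pi[0].$$
Repeating this round by round makes $\Pi$ unbounded. ∎

The loss in this last case is limited, because neighbors can take turns.

**Proposition 1.** Let Assumptions 1–3 hold with noisy sensing, and let $\alpha\ge0$ bound the real parts of the eigenvalues of $A$. If every $\mathcal P_{\delta'}(\sigma_i,\mathcal D_i)$ is solvable for some $\delta'>3\delta+2\alpha$, then Problem 1 is solvable.

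*Proof.* Alternate *pauses* of length $P=\bar h+1+\max_iT_i+\max_i\sigma_i$ with *turns* of length $W\ge\bar h$. The turns go cyclically to the three signatures. A follower issues zero outside its own turns.

Let a turn of $i$ start at $t_0$, and put $j=j(i)$. Then $w_j=0$ on $[t_0-P+\bar h,\,t_0+W]$. The first term of (10), applied to $\bar z_j$, lets $j$ estimate $\tilde x_j(t_0-\sigma_i)$ in time to send the estimate to $i$ by $t_0$. Follower $i$ propagates it by $\dot{\hat x}_j=A\hat x_j$, taking $\hat x_j=0$ if $j=0$. During the turn, $\|\hat x_j-\tilde x_j\|\le c_W\Theta$.

Follower $i$ restarts its local controller at $t_0$ with measurement $z_{ij}+C\hat x_j$. During the turn,
$$\|\tilde x_i(t)\|+\|u_i(t)\|\le Ge^{-\delta'(t-t_0)}\|\tilde x_i(t_0)\|+c_W\Theta(t).$$
Only commands from the last $\bar h$ time units of the turn act afterwards. Choose $\alpha'>\alpha$ with $\delta'>3\delta+2\alpha'$. At the start $t_1=t_0+3(P+W)$ of the next turn of $i$,
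$$\|\tilde x_i(t_1)\|\le c\,e^{(2\alpha'-\delta')W}\|\tilde x_i(t_0)\|+c_W\Theta(t_1),$$
with $c$ independent of $W$. For large $W$, the first coefficient is at most $\frac12e^{-\delta(t_1-t_0)}$. Induction gives (3) at the starts of the turns, and the bounds above extend it to all times. ∎

**Remark 3.** Single-agent margins are positive at every rate $\delta'$. For $h=0$, an observer followed by predictor feedback, with poles to the left of $-\delta'$, satisfies (5) and bounds $\dot\nu$ in the same way. An ID adds a disturbance of weighted norm at most $\|B\|he^{\delta'h}|\dot\nu|_t$, which is absorbed for small $h$. Proposition 1 thus bounds the network margin below by a positive number depending only on $A,B,C,\delta$ and $\max_i\sigma_i$.

## 6 Numerical example

Take $A=B=C=1$ on $\mathcal G_\beta$, with $\delta$ small. The following entries are consequences of Theorems 1–4 and do not come from simulation.

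| Sensing | IDs | Protocols | Conclusion |
|---|---|---|---|
| exact | arbitrary | all | $h=1.26$ is tolerated for every $\beta$ |
| noisy | order-preserving | all | $h=1.25$ is tolerated for every $\beta$ |
| noisy | arbitrary | all | $h=1.25$ is tolerated for $\beta=10^{-3}$, but not for $\beta\ge400$ |
| exact | order-preserving | LTI | $h=6\times10^{-6}$ is not tolerated for $\beta=20$ |

In the third row, for $\beta=10^{-3}$, each follower uses its leader link alone. The last row follows from (17) by letting $\delta\downarrow0$, which is allowed because (3) implies the same bound at smaller rates.

By Remark 1, the disturbance gain of every solution is at least $e^\beta-1$. In the first two rows, slow links therefore still cost accuracy, although they cost no delay margin or decay rate.

## 7 Conclusions and future directions

The decoupling of IDs from slow CDs does not require absolute state measurements or a restriction on unstable modes. With exact relative states, or with noisy relative outputs and order-preserving IDs, the network delay margin is a single-agent margin determined by the fastest incoming links. For single-input agents that are not asymptotically stable, LTI protocols can fall exponentially short of it. When noise and reordering occur together, no protocol attains it in general.

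Several questions remain open. The single-agent margin itself is not computed here, and the network margin under both noise and reordering is only bounded. The gain in Theorem 2 comes from compactness and is not explicit, and its observer solves a nonconvex finite-dimensional problem. The constructions also assume an exact common model and time-stamped continuous records. Removing those assumptions is a natural next step.

## Appendix A. Proof of Lemma 1

Let $D=S-S$. Then $D\subset\mathbb Q$ and $qD=D$. Distinct $s,s'\in S$ satisfy
$$|s-s'|\ge(1-1/q)\max\{|s|,|s'|\}.$$
So a bounded sequence of nonzero differences comes from a bounded sequence of pairs. Since $S$ is closed, $D$ is closed.

The compact set $\theta_i\{d\in D:1\le|d|\le q\}$ is disjoint from the closed set $\theta_jD$, because $\theta_i/\theta_j$ is irrational. Let $c_0>0$ be their distance. Scaling by powers of $q$ gives
$$|\theta_id-\theta_jd'|\ge c_0|d|/q\qquad\text{for all }d,d'\in D.$$
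Hence $\theta_is-\theta_js'\mapsto\theta_is$ is well defined on $\theta_iS-\theta_jS$, with Lipschitz constant at most $q\theta_i/c_0$. Extend it by continuity to the closure of that set, and linearly across the gaps. ∎

## Appendix B. Proof of Lemma 2

Assume $U>0$ and shift $J$ to $[0,L]$. Inequality (12) is homogeneous, and $S$ is invariant under multiplication by $q$. We may therefore scale the four functions by a power of $q$ so that $1\le U<q$.

Let $\mathcal K$ be the set of quadruples $(w_i,w_i',w_j,w_j')$ on $[0,L]$, modulo null sets, with three properties:

1. Each function is bounded by $q$ and is a step function with at most $\lceil(L+\bar h)/\ell\rceil+2$ steps.
2. The entries of $w_i,w_i'$ lie in $\theta_i(S\cup\sqrt2S)$, and those of $w_j,w_j'$ lie in $\theta_j(S\cup\sqrt2S)$.
3. On some unit interval these entries lie in $\theta_iS$ and $\theta_jS$, respectively. On some unit interval they lie in $\sqrt2\,\theta_iS$ and $\sqrt2\,\theta_jS$.

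The scaled candidates belong to $\mathcal K$. For property 3, note that on $[mb+\bar h,(m+1)b)$ a candidate uses only commands issued in $[mb,(m+1)b)$. A window of length at least $3b$ contains two consecutive such blocks.

The set $\mathcal K$ is compact in $L^1$. Indeed, along a subsequence the breakpoints, the values and the two unit intervals converge, and the limit keeps properties 1–3 because $S$ is closed. The function $\rho_J(\mathcal H_Jf)$ is continuous on $\mathcal K$.

Suppose it vanishes at a point of $\mathcal K$. Then some solution of $\dot x=Ax+Bf$ has $Cx\equiv0$ on $[0,L]$. If $f$ jumps by $d$ at an interior point, the derivative of $Cx$ of order $m+1$ jumps by $CA^mBd$. All these jumps vanish, so $Bd=0$ by observability, and $d=0$. Thus $f$ is constant.

By property 3, each entry of $f$ lies both in $\theta_i\mathbb Q+\theta_j\mathbb Q$ and in $\sqrt2(\theta_i\mathbb Q+\theta_j\mathbb Q)$. The signatures are independent over $\mathbb Q(\sqrt2)$, so $f=0$. Then $w_i-w_i'=w_j-w_j'$. By property 2 and the same independence, both sides vanish.

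It follows that $\rho_J(\mathcal H_Jf)$ has a positive lower bound $\rho_\varepsilon$ on the compact subset of $\mathcal K$ where $\int\|w_i-w_i'\|\ge\varepsilon$. This integral never exceeds $2qL$. Since $U\ge1$, (12) holds with $c_\varepsilon=2qL/\rho_\varepsilon$. ∎

## Appendix C. Proof of Theorem 4, part 1

Put $h=1.26$, $\sigma=10^{-3}$ and $b_0=(1+e^{-h})/2$. We combine the two-term delay approximation of Gu et al. (2011) with the reduction of Artstein (1982). Let
$$d(t)=\nu(t-\tau(t))-\tfrac12\big(\nu(t)+\nu(t-h)\big),\qquad 
y(t)=\zeta(t)+\tfrac12\int_{t-h}^te^{t-s-h}\nu(s)\,ds.$$
For absolutely continuous $\nu$,
$$|d(t)|\le\tfrac12\int_{t-h}^t|\dot\nu(s)|\,ds,\qquad \dot y=y+b_0\nu+d+\varpi.$$
For $t\ge\sigma$, define
$$\psi(t)=e^\sigma y(t-\sigma)+b_0\int_{t-\sigma}^te^{t-s}\nu(s)\,ds.$$
Then $\dot\psi=\psi+b_0\nu+e^\sigma(d+\varpi)(t-\sigma)$, and the controller knows $\psi(t)+e^\sigma\eta(t-\sigma)$. Set $\nu=0$ up to time $\sigma$, and afterwards
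$$\sigma\dot\nu=-\nu-\frac{1+\sigma}{b_0}\big(\psi+e^\sigma\eta(t-\sigma)\big).$$

The system for $(\psi,\nu)$ has the Hurwitz characteristic polynomial $\sigma s^2+(1-\sigma)s+\sigma$. Its transfer function from $d(\cdot-\sigma)$ to $\dot\nu$ is
$$-\frac{e^\sigma(1+\sigma)\,s}{b_0\,\big(\sigma s^2+(1-\sigma)s+\sigma\big)},$$
with $H_\infty$ norm $e^\sigma(1+\sigma)/(b_0(1-\sigma))$. By Young's inequality, the $L^2$ gain from $\dot\nu$ to $d$ is at most $h/2$. The loop gain is therefore at most
$$\frac h{1+e^{-h}}\cdot\frac{e^\sigma(1+\sigma)}{1-\sigma}<0.99.$$

For small $\gamma>0$, both poles lie to the left of $-\gamma$, and the loop gain stays below one when signals are weighted by $e^{\gamma t}$. Hence the integrals over $[0,t]$ of $e^{2\gamma s}\dot\nu^2$ and $e^{2\gamma s}d^2$ are at most $cV(t)$, where
$$V(t)=\zeta(0)^2+\int_0^te^{2\gamma s}(\varpi^2+\eta^2)\,ds.$$
Variation of constants and the Cauchy–Schwarz inequality give $\psi(t)^2+\nu(t)^2\le ce^{-2\gamma t}V(t)$ for $t\ge\sigma$. The same bound holds for $\zeta(t)^2$. For $t<\sigma$ the state is an uncontrolled response, and for $t\ge\sigma$ the difference $\zeta-\psi$ consists of integrals of $\nu$, $d$ and $\varpi$ over windows of fixed length.

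Finally, for $\delta<\gamma$,
$$\int_0^te^{-2\gamma(t-s)}f(s)^2\,ds\le\frac{|f|_t^2}{2(\gamma-\delta)}.$$
This proves (5) for every $\delta<\gamma$. ∎
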